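\documentclass[3p,times]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label={\rm(\roman*)}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\begin{frontmatter}

\title{Sharp rates and exact worst-case bounds for the time scaled and averaged steepest descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For smooth convex minimization in a Hilbert space, we study the inertial system with viscous damping $\alpha/s$ and implicit Hessian driven damping that Attouch, Bo\c{t} and Nguyen derived from the steepest descent by time scaling and averaging. They proved that the values converge at the rate $o(1/s^2)$ when $\alpha>3$. We determine the rate for every $\alpha>1$. It is $o(1/s^2)$ for $\alpha\ge3$, the critical value included, and $o(s^{-4(\alpha-1)/(\alpha+1)})$ for $1<\alpha<3$. The gradients along the trajectory decay at the square root of these rates. Examples in dimensions one and two show that these estimates cannot be improved by any factor tending to zero. When the gradient is globally Lipschitz continuous, we also compute the exact worst-case value, for every $\alpha>1$ and at every time. For $\alpha\le3$ these results are out of reach of Jensen's inequality. We replace it by a truncation argument and by a comparison principle with the steepest descent of Huber functions. The method also applies to two related dynamics and to a proximal algorithm.
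\end{abstract}

\begin{keyword}
convex optimization \sep inertial dynamics \sep time scaling \sep averaging \sep implicit Hessian driven damping \sep critical and subcritical damping \sep worst-case analysis

\MSC[2020] 37N40 \sep 46N10 \sep 65K05 \sep 65K10 \sep 90C25
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $\cH$ be a real Hilbert space. We are interested in the speed at which an inertial dynamic solves the problem
\[
f_*:=\min\{f(x):x\in\cH\},
\]
under the standing hypothesis
\[
(\mathcal A)\quad
\begin{cases}
f:\cH\to\R\text{ is convex and continuously differentiable, and } S:=\argmin f\ne\emptyset;\\
\text{the restriction of }\nabla f\text{ to each bounded set is Lipschitz continuous.}
\end{cases}
\]

The reference model for acceleration is the equation of Su, Boyd and Cand\`es \cite{SBC},
\begin{equation}\label{SBC}
\ddot x(s)+\frac{\alpha}{s}\dot x(s)+\nabla f(x(s))=0 .
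\end{equation}
Its values converge at the rate $o(1/s^2)$ for $\alpha>3$ \cite{May}, at the rate $\cO(1/s^2)$ for $\alpha=3$ \cite{SBC}, and at the rate $\cO(s^{-2\alpha/3})$ for $\alpha<3$ \cite{AAD,ACR}. Convergence of the trajectories was obtained in \cite{ACPR} for $\alpha>3$ and in \cite{JR} for $\alpha=3$. It can fail for $\alpha<3$ \cite{Threshold}.

Attouch, Bo\c{t} and Nguyen \cite{ABN} observed that a change of time in the continuous steepest descent, followed by an averaging of the trajectory, produces the system
\begin{equation}\label{D}
\ddot x(s)+\frac{\alpha}{s}\dot x(s)+\nabla f\Big(x(s)+\frac{s}{\alpha-1}\dot x(s)\Big)=0 .
\end{equation}
It contains an implicit Hessian driven damping in the sense of Alecsa, L\'aszl\'o and Pin\c{t}a \cite{ALP}. The main theorem of \cite{ABN} gives the weak convergence of the trajectories for all $\alpha>1$, but it gives a rate for $f(x(s))$ only when $\alpha>3$. The method was later extended to closed-loop time scales \cite{ABN2} and to stochastic dynamics \cite{MFAO}, where the rate $o(1/s^2)$ is obtained under the same restriction. These works estimate the value of $f$ at an average by Jensen's inequality. For $1<\alpha\le3$ that argument yields $\cO(s^{-(\alpha-1)})$, and it cannot yield more (Remark \ref{rem:jensen}). We know of no better bound in the literature.

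In Section \ref{sec:rates} we prove that, for every $\alpha>1$,
\[
f(x(s))-f_*=o(s^{-2q})\quad\text{and}\quad\|\nabla f(x(s))\|=o(s^{-q}),
\qquad\text{where } q=\min\Big\{1,\frac{2(\alpha-1)}{\alpha+1}\Big\},
\]
and that both estimates are optimal. In particular, \eqref{D} has the rate $o(1/s^2)$ for all functions satisfying $(\mathcal A)$ if and only if $\alpha\ge3$. In Section \ref{sec:exact} we find the largest possible value of $f(x(s))-f_*$, at each time $s$, over the convex functions with $L$-Lipschitz gradient. Section \ref{sec:appl} treats other schemes from \cite{ABN}.

\section{Averaging beyond Jensen's inequality}\label{sec:rates}

We write $a_+=\max\{a,0\}$, and $|E|$ is the Lebesgue measure of $E\subset\R$. The initial time is $s_0\ge0$. When $s_0=0$, a solution trajectory of \eqref{D} is a curve of class $\mathcal C^1$ on $[0,+\infty[$, with $\dot x(0)=0$, which is a classical solution on $]0,+\infty[$.

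\subsection{Known facts on the steepest descent and its averages}

We use the following standard properties (see \cite[Chapter III]{Brezis}) of the system
\[
{\rm(SD)}\qquad \dot z(t)+\nabla f(z(t))=0 .
\]

\begin{proposition}\label{prop:SD}
Under $(\mathcal A)$, each initial value $z(t_0)\in\cH$ determines a unique solution of {\rm(SD)} on $[t_0,+\infty[$. Let $z_*\in S$ and $\phi=f(z)-f_*$. The functions $\|z-z_*\|$ and $\|\dot z\|$ are nonincreasing, and $\phi$ is integrable. Moreover $\dot\phi=-\|\dot z\|^2$, so $\phi$ is convex.
\end{proposition}

To a parameter $p>0$ we associate an exponent, a time scale and a family of probability measures:
\begin{equation}\label{notation}
q=\min\Big\{1,\frac{2p}{p+1}\Big\},\qquad \tau(s)=\frac{s^2}{4p},\qquad d\mu_t(u)=\frac{p\,u^{p-1}}{t^p}\,du\ \text{ on }[0,t].
\end{equation}
For a locally bounded, piecewise continuous curve $z:[0,+\infty[\to\cH$ and $t>0$, we set $\bar z(t)=\int z\,d\mu_t$. Whenever \eqref{D} is considered, we take
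\[
p=\frac{\alpha-1}{2},
\]
so that $q$ is the exponent of the introduction. The next lemma is the construction of \cite{ABN}. We only add a constant extension of $z$ to $[0,t_0[$, which takes care of the initial data.

\begin{lemma}\label{lem:aver}
Let $p>0$, let $x:[s_0,+\infty[\to\cH$ be of class $\mathcal C^1$, and put $y(s)=x(s)+\frac{s}{2p}\dot x(s)$ and $t_0=\tau(s_0)$. Define
\[
z(t)=x(s_0)\ \text{ for }0\le t<t_0,\qquad z(\tau(s))=y(s)\ \text{ for }s\ge s_0 .
\]
Then $x(s)=\bar z(\tau(s))$ for all $s>s_0$. If $x$ solves \eqref{D} and $p=\frac{\alpha-1}{2}$, then $z$ solves {\rm(SD)} on $[t_0,+\infty[$.
\end{lemma}

\begin{proof}
Since $\tau/\dot\tau=s/2$, we have $\frac{d}{ds}(\tau^px)=p\tau^{p-1}\dot\tau\,y$. Integration from $s_0$ to $s$ gives the first claim. For a solution of \eqref{D}, we have $\dot y=\frac{s}{2p}\big(\ddot x+\frac\alpha s\dot x\big)=-\dot\tau\,\nabla f(y)$, which gives the second.
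\end{proof}

Read backwards, this computation builds a solution of \eqref{D} from a solution of (SD). Thus the Cauchy problem for \eqref{D} has a unique global solution. For $s_0=0$ it is $x(s)=\int_0^1p\,v^{p-1}z(v\tau(s))\,dv$. The result we improve is the following.

\begin{theorem}[{\cite[Theorem 2]{ABN}}]\label{thm:ABN}
Let $f$ satisfy $(\mathcal A)$, let $\alpha>1$ and $s_0>0$, let $x$ solve \eqref{D}, and put $y(s)=x(s)+\frac{s}{\alpha-1}\dot x(s)$. Then
\[
\int_{s_0}^{+\infty}s^3\|\nabla f(y(s))\|^2ds<+\infty,\qquad\|\nabla f(y(s))\|=o(1/s^2),\qquad\|\dot x(s)\|=o(1/s),
\]
and $x(s)$ converges weakly to a point of $S$. For $\alpha>3$ one also has $f(x(s))-f_*=o(1/s^2)$.
\end{theorem}

\subsection{A general transfer principle}

Jensen's inequality is proved by integrating the tangent affine function of $f$ at the average, which lies below $f$. When $f$ is smooth and the average is almost optimal, this affine function also has a small slope. We can therefore truncate the large values that $f$ takes at the beginning of the trajectory. The argument uses no differential equation.

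\begin{proposition}\label{prop:transfer}
Let $f$ satisfy $(\mathcal A)$ and let $p>0$. Let $z:[0,+\infty[\to\cH$ be bounded and piecewise continuous, and assume that $\phi=f(z)-f_*$ is integrable. Put $F(t)=f(\bar z(t))-f_*$. Then, as $t\to+\infty$,
\[
F(t)=o(t^{-q})\qquad\text{and}\qquad\|\nabla f(\bar z(t))\|=o(t^{-q/2}).
\]
If $p\ne1$, then also $\int_0^{+\infty}F(t)^{1/q}dt<+\infty$.
\end{proposition}

\begin{proof}
Fix $z_*\in S$ and $R>0$ such that $\|z(u)-z_*\|\le R$ for all $u$. The averages $\bar z(t)$ lie in the same ball. By Lemma \ref{lem:smooth}(i) in the Appendix, there is $L>0$ such that
\begin{equation}\label{gradval}
\|\nabla f(\bar z(t))\|^2\le2LF(t)\qquad\forall t>0 .
\end{equation}
It is therefore enough to prove the statements on $F$.

\smallskip
\emph{The case $p>1$.} Here $q=1$, and we use Jensen's inequality as in \cite{ABN}:
\[
tF(t)\le p\int_0^t(u/t)^{p-1}\phi(u)\,du .
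\]
The right-hand side tends to zero by dominated convergence. Dividing by $t$ and using Tonelli's theorem, we get $\int_0^{+\infty}F\le\frac{p}{p-1}\int_0^{+\infty}\phi$.

\smallskip
\emph{The case $p\le1$.} Put $K=2LR^2$ and $\sigma(t)=\sqrt{KF(t)}$. Fix $t>0$ with $\sigma(t)>0$, and consider the affine function
\[
\ell(w)=F(t)+\langle\nabla f(\bar z(t)),w-\bar z(t)\rangle .
\]
By convexity, $\ell\le f-f_*$. Hence $\ell(z(u))\le\phi(u)$ and $\ell(z_*)\le0$. The latter inequality and \eqref{gradval} give
\[
\ell(z(u))\le\langle\nabla f(\bar z(t)),z(u)-z_*\rangle\le\sigma(t).
\]
Since $\int\ell(z)\,d\mu_t=\ell(\bar z(t))=F(t)$, we obtain the truncated Jensen inequality
\begin{equation}\label{trunc}
F(t)\le\int\min\{\phi(u),\sigma(t)\}\,d\mu_t(u)=\int_0^{\sigma(t)}\mu_t(\{\phi>v\})\,dv .
\end{equation}
For $v>0$ define
\[
N(v)=|\{u\ge0:\phi(u)>v\}|,\qquad G(v)=\frac1v\int_0^vN(\xi)^p\,d\xi .
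\]
Both functions are nonincreasing, and $\int_0^{+\infty}N=\int_0^{+\infty}\phi<+\infty$. As $u\mapsto u^{p-1}$ is nonincreasing, every measurable set $E$ satisfies $\mu_t(E)\le(|E|/t)^p$. Thus \eqref{trunc} gives $\sigma(t)^2/K\le t^{-p}\sigma(t)G(\sigma(t))$, that is,
\begin{equation}\label{key}
t^p\sigma(t)\le K\,G(\sigma(t)).
\end{equation}
By concavity of the $p$-th power, $G(v)\le\big(\frac1v\int_0^vN\big)^p$. Consequently
\[
t^p\sigma(t)^{1+p}\le K\Big(\int_0^{\sigma(t)}N(v)\,dv\Big)^p ,
\]
and this also holds when $\sigma(t)=0$. The right-hand side is bounded, so $\sigma(t)\to0$. Since $N$ is integrable, the right-hand side then tends to zero. Therefore $\sigma(t)=o(t^{-p/(p+1)})$, which means $F(t)=o(t^{-q})$.

Finally, let $p<1$. If $\sigma(t)>v>0$, then \eqref{key} gives $t^pv\le KG(v)$. Hence $|\{\sigma>v\}|\le(KG(v)/v)^{1/p}$, and
\[
\int_0^{+\infty}\sigma(t)^{1+1/p}dt=\frac{p+1}{p}\int_0^{+\infty}v^{1/p}\,|\{\sigma>v\}|\,dv\le\frac{p+1}{p}K^{1/p}\int_0^{+\infty}G(v)^{1/p}dv .
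\]
By Hardy's inequality (Lemma \ref{lem:hardy} with $r=1/p$ and $\psi=N^p$), the last integral is at most $(1-p)^{-1/p}\int_0^{+\infty}N$. Since $\sigma^{1+1/p}=(KF)^{1/q}$, the proof is complete.
\end{proof}

\subsection{Convergence rates for every $\alpha>1$}

Our first main result has the same hypotheses as Theorem \ref{thm:ABN}, and the Cauchy data are arbitrary.

\begin{theorem}\label{thm:rates}
Let $f$ satisfy $(\mathcal A)$, let $\alpha>1$, and let $x:[s_0,+\infty[\to\cH$ be a solution trajectory of \eqref{D}. With $q=\min\big\{1,\frac{2(\alpha-1)}{\alpha+1}\big\}$, the following properties hold.
\begin{enumerate}
\item (rate of the values) As $s\to+\infty$,
\[
f(x(s))-f_*=o(s^{-2q})=
\begin{cases}
o\big(s^{-2}\big)&\text{if }\alpha\ge3,\\[1mm]
o\big(s^{-4(\alpha-1)/(\alpha+1)}\big)&\text{if }1<\alpha<3.
\end{cases}
\]
\item (rate of the gradients along the trajectory) $\|\nabla f(x(s))\|=o(s^{-q})$ as $s\to+\infty$.
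\item (integrability of the values) If $\alpha\ne3$, then $\int_{s_0}^{+\infty}s\,\big(f(x(s))-f_*\big)^{1/q}ds<+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:aver}, $x(s)=\bar z(\tau(s))$, where $z$ is constant on $[0,t_0[$ and solves (SD) afterwards. By Proposition \ref{prop:SD}, $z$ is bounded and $f(z)-f_*$ is integrable. Apply Proposition \ref{prop:transfer} and substitute $t=s^2/(4p)$.
\end{proof}

\begin{remark}\label{rem:jensen}
Let $1<\alpha\le3$. The Jensen bound $\int\phi\,d\mu_t$ is equivalent to $p\,t^{-p}\int_0^{+\infty}u^{p-1}\phi(u)\,du$. Unless $\phi$ vanishes identically, it is of exact order $s^{-(\alpha-1)}$, so it cannot give (i). The gain comes from the smoothness of $f$. Indeed, take $f=|\cdot|$ in the nonsmooth version of \eqref{D} studied in \cite[Section 4]{ABN}, and start at rest from $1$. Then $z$ reaches $0$ in finite time, and $f(x(s))=c\,s^{-(\alpha-1)}$ for large $s$, with $c>0$.
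\end{remark}

\begin{remark}
For $1<\alpha\le3$ we have
\[
2q-\frac{2\alpha}{3}=\frac{2(\alpha-2)(3-\alpha)}{3(\alpha+1)} .
\]
On the range $2\le\alpha\le3$, statement (i) is thus stronger than the estimate $\cO(s^{-2\alpha/3})$ for \eqref{SBC}.
\end{remark}

\subsection{Optimality of the rates}

We now show that no quantitative factor can be gained in Theorem \ref{thm:rates}, even for a single trajectory in low dimension. For (SD) itself, the possible decay rates of the values are studied by Siegel and Wojtowytsch \cite{SW}.

\begin{theorem}\label{thm:opt}
Let $\alpha>1$ and $s_0\ge0$, and let $\omega:[s_0,+\infty[\to\,]0,+\infty[$ tend to zero at infinity. Each of the following properties is satisfied by some convex function $f:\R^d\to\R$ with globally Lipschitz gradient and $S\neq\emptyset$, and some solution trajectory of \eqref{D} with $\dot x(s_0)=0$.
\begin{enumerate}
\item (values) $\displaystyle\limsup_{s\to+\infty}\frac{s^{2q}\,(f(x(s))-f_*)}{\omega(s)}=+\infty$, with $d=1$.
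\item (gradients) $\displaystyle\limsup_{s\to+\infty}\frac{s^{q}\,\|\nabla f(x(s))\|}{\omega(s)}=+\infty$, with $d=1$ if $\alpha\le3$ and $d=2$ if $\alpha>3$.
\item (critical case) If $\alpha=3$, $\displaystyle\int_{s_0}^{+\infty}s\,(f(x(s))-f_*)\,ds=+\infty$, with $d=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We give here the one-dimensional example. The planar one is built in the Appendix.

Let $e_0=1$, and let $0<e_n\le e_{n-1}/8$ for $n\ge1$. These numbers are chosen at the end. Put $E=\bigcup_{n\ge1}[e_n,2e_n]$, and let $f$ be the even function with
\[
f(0)=0,\qquad f'(w)=|E\cap[0,w]|\quad\text{for }w\ge0 .
\]
It is convex, $f'$ is $1$-Lipschitz, and $S=\{0\}$. We have $f'\le\sum_{k\ge n}e_k\le2e_n$ on $[0,e_{n-1}]$, and $f'\ge e_n$ on $[2e_n,+\infty[$. In particular,
\begin{equation}\label{low}
f'(w)\ge e_n\quad\text{and}\quad f(w)\ge e_n(w-2e_n)\ge\frac{e_nw}{3}\qquad\text{for }w\ge3e_n .
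\end{equation}
Start at rest from $x(s_0)=1$. The curve $z$ of Lemma \ref{lem:aver} is continuous, positive and nonincreasing. Its speed is at most $2e_n$ once $z\le e_{n-1}$. Hence $z\ge e_{n-1}/2$ on $[0,\theta_n]$, where $\theta_n=e_{n-1}/(4e_n)$. It follows that
\begin{equation}\label{lowav}
\bar z(t)\ge\frac{e_{n-1}}{2}\Big(\frac{\theta_n}{t}\Big)^p\qquad\text{for }t\ge\theta_n .
\end{equation}

If $p>1$, put $T_n=\theta_n$. Then $\bar z(T_n)\ge e_{n-1}/2\ge3e_n$, and \eqref{low} gives $T_nf(\bar z(T_n))\ge e_{n-1}^2/24$.

If $p\le1$, put $M_n=e_{n-1}/(6e_n)>1$ and $T_n=\theta_nM_n^{1/p}$. By \eqref{lowav}, $\bar z\ge3e_n$ on $[\theta_n,T_n]$. Since $\theta_n\ge M_n$, we have $T_n^{q/2}\ge M_n$. Thus \eqref{low} gives
\[
T_n^{q}\,f(\bar z(T_n))\ge\frac{e_{n-1}^2}{36},\qquad T_n^{q/2}f'(\bar z(T_n))\ge\frac{e_{n-1}}{6}.
\]
For $p=1$, \eqref{low} and \eqref{lowav} also give $f(\bar z(t))\ge e_{n-1}^2/(24t)$ on $[\theta_n,T_n]$, whence
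\[
\int_{\theta_n}^{T_n}f(\bar z(t))\,dt\ge\frac{e_{n-1}^2}{24}\ln M_n .
\]

In both cases, define $s_n$ by $\tau(s_n)=T_n$. This number depends only on $e_{n-1}$ and $e_n$, and it tends to $+\infty$ as $e_n\to0$. We can therefore choose $e_n$ inductively so small that
\[
s_n\ge s_0+n,\qquad\omega(s_n)\le\frac{e_{n-1}^2}{n},\qquad e_{n-1}^2\ln\frac{e_{n-1}}{6e_n}\ge n .
\]
Since $x(s)=\bar z(\tau(s))$, the lower bounds above prove (i), (iii), and (ii) for $\alpha\le3$.
\end{proof}

\section{Exact worst-case bounds}\label{sec:exact}

In this section $\nabla f$ is $L$-Lipschitz on $\cH$. As in \cite{SBC}, the trajectory starts at rest at time $s_0=0$, from a point $x_0$ such that $\|x_0-z_*\|\le R$ for some $z_*\in S$. We look for the best bound on $f(x(s))-f_*$ in terms of $L>0$, $R>0$, $\alpha$ and $s$.

Questions of this type were introduced for algorithms by Drori and Teboulle \cite{DT}. They showed that a Huber function is the worst case for the last iterate of the gradient method with constant step size at most $1/L$. Luner and Grimmer \cite{LG} used the same functions to bound from below the worst case of averaged iterates. Our lower bound follows this idea. The new point is the matching upper bound.

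\subsection{Comparison with Huber functions}

Let $z$ be given by Lemma \ref{lem:aver}. We replace $f$ and $z$ by
\[
w\mapsto\frac{f(z_*+Rw)-f_*}{LR^2}\qquad\text{and}\qquad t\mapsto\frac{z(t/L)-z_*}{R}.
\]
This divides values by $LR^2$ and gradients by $LR$, and it turns $x(s)$ into $\bar z(T)$ with $T=L\tau(s)$. We are reduced to the normalized situation
\[
(\mathcal N)\qquad f\text{ is convex},\quad\nabla f\text{ is }1\text{-Lipschitz},\quad f(0)=f_*=0,\quad z\text{ solves (SD) on }[0,+\infty[,\quad\|z(0)\|\le1 .
\]
We write $\phi=f(z)$, $\rho=\|z\|\le1$ and $\gamma=\|\dot z\|$. Lemma \ref{lem:smooth}(ii) with $v=0$ gives
\begin{equation}\label{I0}
f(w)+\tfrac12\|\nabla f(w)\|^2\le\langle\nabla f(w),w\rangle\qquad\forall w\in\cH .
\end{equation}
Along the trajectory, this reads
\begin{equation}\label{I1}
\phi+\tfrac12\gamma^2\le-\tfrac12\frac{d}{dt}\rho^2\le\gamma\rho .
\end{equation}

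For $0<\eps\le1$, consider the Huber function
\[
h_\eps(r)=\max_{|\delta|\le\eps}\Big(\delta r-\frac{\delta^2}{2}\Big)=
\begin{cases}r^2/2&\text{if }|r|\le\eps,\\ \eps|r|-\eps^2/2&\text{if }|r|\ge\eps.\end{cases}
\]
Its steepest descent trajectory from $1$ solves $\dot r=-\min\{r,\eps\}$. With $t_\eps=\frac1\eps-1$, it is
\[
r_\eps(t)=\begin{cases}1-\eps t&\text{if }0\le t\le t_\eps,\\ \eps\,e^{-(t-t_\eps)}&\text{if }t\ge t_\eps.\end{cases}
\]
The next result compares any tangent affine function of $f$ along $z$ with the tangent of the same slope of $h_\eps$ along $r_\eps$.

\begin{proposition}\label{prop:comp}
Assume $(\mathcal N)$. Let $w\in\cH$ be such that $\eps:=\|\nabla f(w)\|\in\,]0,1]$, and set
\[
\chi(t)=f(w)+\langle\nabla f(w),z(t)-w\rangle+\frac{\eps^2}{2}.
\]
Then $\displaystyle\int_0^t\chi(u)\,du\le\eps\int_0^tr_\eps(u)\,du$ for all $t\ge0$.
\end{proposition}

\begin{proof}
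Put $g=\nabla f(w)$, $I(t)=\int_0^t\chi$ and $J(t)=\eps\int_0^tr_\eps$. By \eqref{I0},
\begin{equation}\label{chi1}
\chi\le\langle g,z\rangle\le\eps\rho .
\end{equation}
Since $\dot\chi=\langle g,\dot z\rangle$, Lemma \ref{lem:smooth}(ii) with $v=z(t)$ gives
\[
\phi\ge\chi-\tfrac12\eps^2+\tfrac12\|\dot z+g\|^2=\chi+\dot\chi+\tfrac12\gamma^2 .
\]
Combining this with \eqref{I1} and integrating, we obtain
\begin{equation}\label{chi2}
I(t)+\int_0^t(\dot\chi+\gamma^2)\,du\le\frac{1-\rho(t)^2}{2}.
\end{equation}
We claim that, for all $t\ge0$,
\begin{equation}\label{chi3}
I(t)+\chi(t)+\tfrac12(\rho(t)-\eps)_+^2\le\frac{1+\eps^2}{2}.
\end{equation}

Suppose first that $\gamma(t)\ge\eps$. As $\gamma$ is nonincreasing, $\dot\chi+\gamma^2\ge\gamma(\gamma-\eps)\ge0$ on $[0,t]$. Then \eqref{chi1} and \eqref{chi2} yield
\[
I(t)+\chi(t)\le\frac{1-\rho(t)^2}{2}+\eps\rho(t)=\frac{1+\eps^2}{2}-\frac{(\rho(t)-\eps)^2}{2},
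\]
which implies \eqref{chi3}.

Suppose now that $\gamma(t)<\eps$. Since $\gamma^2=-\dot\phi$, the integral in \eqref{chi2} equals $\chi(t)-\chi(0)+\phi(0)-\phi(t)$. By convexity, $\chi(0)\le\phi(0)+\eps^2/2$. Using also $\phi\le\gamma\rho-\gamma^2/2$, which comes from \eqref{I1}, we get
\[
I(t)+\chi(t)\le\frac{1+\eps^2}{2}+\phi(t)-\frac{\rho(t)^2}{2}\le\frac{1+\eps^2}{2}-\frac{(\rho(t)-\gamma(t))^2}{2}.
\]
Here $|\rho(t)-\gamma(t)|\ge(\rho(t)-\eps)_+$, so \eqref{chi3} holds again.

The function $\Theta(c)=c+\frac12(c/\eps-\eps)_+^2$ is strictly increasing on $\R$. By \eqref{chi1} and \eqref{chi3},
\[
I+\Theta(\dot I)\le\frac{1+\eps^2}{2}.
\]
The function $J$ satisfies this relation with equality. Indeed, on $[0,t_\eps]$ we have $J=(1-r_\eps^2)/2$ and $\Theta(\dot J)=(r_\eps^2+\eps^2)/2$. On $[t_\eps,+\infty[$ we have $J+\Theta(\dot J)=J+\eps r_\eps$, which is constant. Therefore $\dot I<\dot J$ at every time where $I>J$.

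Suppose that $I(t_2)>J(t_2)$ for some $t_2$. Since $I(0)=J(0)$, there is a last zero $t_1$ of $I-J$ in $[0,t_2]$. On $]t_1,t_2]$ the function $I-J$ is positive, hence decreasing. This contradicts $I(t_1)=J(t_1)$.
\end{proof}

\subsection{The worst case at a given time}

For $T>0$ and $0<\eps\le1$, define
\[
m_T(\eps)=\int r_\eps\,d\mu_T,\qquad W(T)=\max_{0<\eps\le1}\Big(\eps\,m_T(\eps)-\frac{\eps^2}{2}\Big).
\]
The formula for $r_\eps$ shows that $m_T$ is continuous and nonincreasing, that $m_T(\eps)\to1$ as $\eps\to0$, and that $m_T(1)<1$. Hence the maximum is attained, and $m_T$ has a unique fixed point $\eps_T\in\,]0,1[$.

\begin{theorem}\label{thm:exact}
Let $f:\cH\to\R$ be convex with $L$-Lipschitz gradient, and let $x_0$ be at distance at most $R$ from a minimizer. Let $\alpha>1$, and let $x$ solve \eqref{D} with $x(0)=x_0$ and $\dot x(0)=0$. For $s>0$ and $T=\frac{Ls^2}{2(\alpha-1)}$, the following properties hold.
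\begin{enumerate}
\item (values) $f(x(s))-f_*\le LR^2\,W(T)$.
\item (gradients) If $\alpha\le3$, then $\|\nabla f(x(s))\|\le LR\,\eps_T$.
\item (exactness) Given $\cH\ne\{0\}$, $L$, $R$, $\alpha$ and $s$, each of these two bounds is an equality for a suitable pair $(f,x_0)$.
\item (critical and supercritical damping) If $\alpha\ge3$, then
\[
LR^2\,W(T)=\frac{(\alpha+1)LR^2}{2(Ls^2+\alpha+1)} .
\]
\item (subcritical damping) If $1<\alpha<3$, then, with $q=\frac{2(\alpha-1)}{\alpha+1}$,
\[
W(T)\le T^{-q}\qquad\text{and}\qquad\lim_{T\to+\infty}T^q\,W(T)=\tfrac12(1-q)^{1-q}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We work under $(\mathcal N)$ and put $w=\bar z(T)$.

\smallskip
\emph{Lower bounds.} Let $e$ be a unit vector, $f=h_\eps(\langle e,\cdot\rangle)$ and $z(0)=e$. Then $w=m_T(\eps)e$, so
\begin{equation}\label{huberlow}
f(w)\ge\eps\,m_T(\eps)-\frac{\eps^2}{2},\qquad\|\nabla f(w)\|=\min\{\eps,m_T(\eps)\}.
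\end{equation}
A maximizer $\eps$ in the definition of $W(T)$ gives $f(w)\ge W(T)$, and $\eps=\eps_T$ gives $\|\nabla f(w)\|=\eps_T$. Thus (iii) follows from (i) and (ii).

\smallskip
\emph{Upper bounds for $p\le1$.} Put $\eps=\|\nabla f(w)\|\le\|w\|\le1$. We may assume $\eps>0$, since otherwise $w\in S$. Let $\chi$ be as in Proposition \ref{prop:comp}. The density $k$ of $\mu_T$ is nonincreasing, so each set $\{k>\lambda\}$, $\lambda>0$, is empty or a bounded interval with left endpoint $0$. Fubini's theorem and Proposition \ref{prop:comp} give
\[
\int(\chi-\eps r_\eps)\,d\mu_T=\int_0^{+\infty}\Big(\int_{\{k>\lambda\}}(\chi-\eps r_\eps)\,du\Big)d\lambda\le0 .
\]
As $w=\int z\,d\mu_T$, we have $\int\chi\,d\mu_T=f(w)+\eps^2/2$. Hence
\[
f(w)\le\eps\,m_T(\eps)-\frac{\eps^2}{2}\le W(T),
\]
which is (i). Moreover $f(w)\ge\eps^2/2$ by Lemma \ref{lem:smooth}(i). It follows that $\eps\le m_T(\eps)$, that is, $\eps\le\eps_T$. This proves (ii).

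\smallskip
\emph{Upper bound for $p\ge1$.} Let $U=\frac{2p}{p+1}T\ge T$, so that $\mu_T$ and the uniform distribution on $[0,U]$ have the same mean $U/2$. We first show that
\begin{equation}\label{cx}
\int\phi\,d\mu_T\le\Phi:=\frac1U\int_0^U\phi(u)\,du .
\end{equation}
For $p=1$ the two sides coincide. For $p>1$ we use the classical sign change argument of Karlin and Novikoff \cite{KN}. The density $k$ of $\mu_T$ increases from $0$ to $p/T>1/U$ on $[0,T]$, and it vanishes on $]T,U]$. So there is $u_1\in\,]0,T[$ such that $k-1/U$ is nonnegative on $[u_1,T]$ and nonpositive on the rest of $[0,U]$. Let $\Lambda$ be the affine function that agrees with $\phi$ at $u_1$ and $T$. Since $\phi$ is convex, $(\phi-\Lambda)(k-1/U)\le0$ on $[0,U]$. Since the means agree, $\int_0^U\Lambda\,(k-1/U)\,du=0$. This proves \eqref{cx}.

Next, integrate the first inequality of \eqref{I1} over $[0,U]$. We use $\gamma^2=-\dot\phi$ and the bound $\phi\le\rho^2/2$, which also follows from \eqref{I1}:
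\[
U\Phi+\frac{\phi(0)-\phi(U)}{2}\le\frac{1-\rho(U)^2}{2}\le\frac12-\phi(U).
\]
The convexity of $\phi$ gives $\Phi\le\frac12(\phi(0)+\phi(U))$, so $(U+1)\Phi\le\frac12$. By Jensen's inequality and \eqref{cx},
\begin{equation}\label{super}
f(w)\le\frac{1}{2(U+1)} .
\end{equation}
Applying \eqref{super} to the examples in \eqref{huberlow} gives $W(T)\le\frac1{2(U+1)}$. Conversely, take $\eps=1/(U+1)$. Then $t_\eps=U\ge T$, so $m_T(\eps)=1-\eps U/2$ and $\eps\,m_T(\eps)-\eps^2/2=\frac1{2(U+1)}$. Thus $W(T)=\frac1{2(U+1)}$. Since $U=Ls^2/(\alpha+1)$, this proves (i) and (iv).

\smallskip
\emph{Proof of} (v). Let $p<1$ and write $\eps=c\,T^{-q/2}$, with $0<c\le T^{q/2}$. The substitution $v=\eps u$ gives
\[
T^q\Big(\eps\,m_T(\eps)-\frac{\eps^2}{2}\Big)=A_T(c)\,c^{1-p}-\frac{c^2}{2},\qquad A_T(c)=\int_0^{\eps T}r_\eps(v/\eps)\,p\,v^{p-1}dv .
\]
From $\dot r_\eps=-\min\{r_\eps,\eps\}\le-\eps r_\eps$ we get $r_\eps(v/\eps)\le e^{-v}$. Hence $A_T(c)\le\Gamma(p+1)\le1$. Young's inequality $c^{1-p}\le\frac{1-p}{2}c^2+\frac{1+p}{2}$ then shows that $T^qW(T)\le1$.

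Let $T\to+\infty$. Uniformly for $c$ in a compact subset of $]0,+\infty[$, we have $\eps\to0$ and $\eps T\to+\infty$. Moreover $r_\eps(v/\eps)\to(1-v)_+$ as $\eps\to0$. By dominated convergence, $A_T(c)\to1/(p+1)$ uniformly on such subsets. The majorant $c^{1-p}-c^2/2$ tends to zero as $c\to0$ and is negative for large $c$. Consequently
\[
\lim_{T\to+\infty}T^qW(T)=\max_{c>0}\Big(\frac{c^{1-p}}{p+1}-\frac{c^2}{2}\Big).
\]
The maximizer satisfies $c^{1+p}=\frac{1-p}{1+p}=1-q$, and the maximum equals $\frac12c^{1-p}=\frac12(1-q)^{1-q}$.
\end{proof}

\begin{remark}
As $s\to+\infty$, the worst-case value multiplied by $s^2$ tends to $(\alpha+1)R^2/2$ if $\alpha\ge3$, and to $+\infty$ if $\alpha<3$. The asymptotically best parameter is therefore $\alpha=3$, for which Theorem \ref{thm:ABN} gives no rate of the values. For this parameter the exact bound is
\[
f(x(s))-f_*\le\frac{2R^2}{s^2+4/L},
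\]
to be compared with the bound $2R^2/s^2$ proved in \cite{SBC} for \eqref{SBC}.
\end{remark}

\section{Applications to related dynamics}\label{sec:appl}

Let $f$ satisfy $(\mathcal A)$, and let $\alpha>1$ and $s_0>0$. By Lemma \ref{lem:aver} and Proposition \ref{prop:transfer}, a curve $x$ of class $\mathcal C^1$ satisfies
\begin{equation}\label{concl}
f(x(s))-f_*=o(s^{-2q}),\qquad\|\nabla f(x(s))\|=o(s^{-q}),
\end{equation}
with $q$ as in \eqref{notation}, as soon as
\begin{equation}\label{H}
y(s)=x(s)+\frac{s}{2p}\dot x(s)\ \text{ is bounded}\qquad\text{and}\qquad\int_{s_0}^{+\infty}s\,(f(y(s))-f_*)\,ds<+\infty .
\end{equation}

\subsection{Implicit and explicit Hessian driven damping together}

For $\lambda>0$, the system
\[
\ddot x(s)+\frac\alpha s\dot x(s)+\frac{\alpha-1}{\lambda s}\frac{d}{ds}\nabla f(y(s))+\nabla f(y(s))=0,\qquad y(s)=x(s)+\frac{s}{\alpha-1}\dot x(s),
\]
is studied in \cite[Theorem 6]{ABN}, where the rate of the values again requires $\alpha>3$. Take $p=\frac{\alpha-1}{2}$. Then $y(s)=\zeta(\lambda\tau(s))$, where $\lambda\dot\zeta+\frac{d}{dt}\nabla f(\zeta)+\nabla f(\zeta)=0$. By \cite[Theorem 5]{ABN}, $\zeta$ converges weakly, hence is bounded, and $f(\zeta)-f_*$ is integrable. So \eqref{H} holds, and we get \eqref{concl} for every $\alpha>1$, with the exponent $q$ of Theorem \ref{thm:rates}.

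\subsection{A larger Hessian damping coefficient}

Let $\beta_0\ge1$ and consider
\[
\ddot x(s)+\frac\alpha s\dot x(s)+\nabla f(y(s))=0,\qquad y(s)=x(s)+\frac{\beta_0s}{\alpha-1}\dot x(s).
\]
For $\beta_0=2$, \cite[Theorem 7]{ABN} gives a rate for $f(y(s))$ but none for $f(x(s))$. We use a weighted form of the distance estimate from its proof. Take $p=\frac{\alpha-1}{2\beta_0}$, so that $\dot y=-(\beta_0-1)\dot x-\frac{s}{2p}\nabla f(y)$. For $z_*\in S$,
\[
\frac12\frac{d}{ds}\Big(\|y-z_*\|^2+(\beta_0-1)\|x-z_*\|^2\Big)=-\frac{s}{2p}\Big(\langle\nabla f(y),y-z_*\rangle+(\beta_0-1)\|\dot x\|^2\Big)\le-\frac{s}{2p}\big(f(y)-f_*\big).
\]
This gives \eqref{H}. Hence \eqref{concl} holds with $q=\min\big\{1,\frac{2(\alpha-1)}{\alpha-1+2\beta_0}\big\}$.

\subsection{A proximal algorithm}

Let $\lambda_0=0$ and $\lambda_{k+1}=\frac12\big(1+\sqrt{1+4\lambda_k^2}\big)$. The algorithm of \cite[Section 4.2]{ABN} is
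\[
y_{k+1}=\prox_{\lambda_{k+1}f}(y_k),\qquad x_{k+1}=\Big(1-\frac1{\lambda_{k+1}}\Big)x_k+\frac1{\lambda_{k+1}}\,y_{k+1}.
\]
By \cite[Theorems 9 and 10]{ABN}, which allow nonsmooth functions, $(y_k)$ converges weakly, $\sum_k\lambda_k(f(y_k)-f_*)<+\infty$, and $f(x_k)-f_*=\cO(1/k^2)$.

Since $\lambda_i^2-\lambda_{i-1}^2=\lambda_i$, we have $x_k=\lambda_k^{-2}\sum_{i=1}^k\lambda_iy_i$ for $k\ge1$. Put $z=y_i$ on $[\lambda_{i-1}^2,\lambda_i^2[$. Then $z$ is bounded, $f(z)-f_*$ is integrable, and $x_k=\bar z(\lambda_k^2)$ with $p=1$. The algorithm thus corresponds to the critical case. As $\lambda_k\ge k/2$, Proposition \ref{prop:transfer} shows that, under $(\mathcal A)$,
\[
f(x_k)-f_*=o(1/k^2)\qquad\text{and}\qquad\|\nabla f(x_k)\|=o(1/k).
\]

\section{Conclusion and perspectives}

For the system \eqref{D}, we have found the optimal rates of the values and of the gradients along the trajectory on the whole range $\alpha>1$, together with the exact worst-case value at each time. The critical parameter $\alpha=3$ has the rate $o(1/s^2)$ and the smallest asymptotic worst-case constant. For $\alpha>3$ we have determined the order of the gradients, but not their exact worst case. It also remains to find a version of Proposition \ref{prop:comp} for the gradient method, and to apply the truncation \eqref{trunc} to the stochastic dynamics of \cite{MFAO}.

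\section{Appendix}

\subsection{Auxiliary results}

The first lemma is classical (see \cite[Theorem 2.1.5]{Nesterov}). We prove it because we need a local version.

\begin{lemma}\label{lem:smooth}
Let $f$ satisfy $(\mathcal A)$ and let $L>0$.
\begin{enumerate}
\item If $z_*\in S$ and $\nabla f$ is $L$-Lipschitz on the closed ball of center $z_*$ and radius $2R$, then $\|\nabla f(w)\|^2\le2L(f(w)-f_*)$ whenever $\|w-z_*\|\le R$.
\item If $\nabla f$ is $L$-Lipschitz on $\cH$, then for all $v,w\in\cH$,
\[
f(v)\ge f(w)+\langle\nabla f(w),v-w\rangle+\frac1{2L}\|\nabla f(v)-\nabla f(w)\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\|\nabla f(w)\|\le LR$, the segment from $w$ to $w^+=w-\frac1L\nabla f(w)$ lies in the ball of radius $2R$. The descent lemma gives $f_*\le f(w^+)\le f(w)-\frac1{2L}\|\nabla f(w)\|^2$.

(ii) Apply (i), at the point $v$, to the function $f-\langle\nabla f(w),\cdot\rangle$, which is minimized at $w$.
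\end{proof}

\begin{lemma}[Hardy's inequality, {\cite[Theorem 327]{HLP}}]\label{lem:hardy}
If $r>1$ and $\psi\ge0$ is measurable on $]0,+\infty[$, then
\[
\int_0^{+\infty}\Big(\frac1v\int_0^v\psi(\xi)\,d\xi\Big)^rdv\le\Big(\frac r{r-1}\Big)^r\int_0^{+\infty}\psi(v)^r\,dv .
\]
\end{lemma}

\subsection{The remaining proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}(ii) for $\alpha>3$]
Here $p>1$ and $q=1$. We make the steepest descent follow a valley with infinitely many bends, so that its average leaves the bottom of the valley after each of them.

Let $a_n=4^{-n}$ and $c_n=2^{-n}$, and let $1\ge\eta_1\ge\eta_2\ge\dots>0$ be chosen below. Define on $\R^2$
\[
f(a,b)=\frac{b^2}{2}+\frac12\sum_{k\ge1}c_k\Big[\eta_k^2(a-a_k)_+^2+P_k(a,b)^2\Big],\qquad P_k(a,b)=\big(\eta_k(a-2a_k)-b\big)_+ .
\]
This function is convex, its gradient is $4$-Lipschitz, and $f(0,0)=0=f_*$. Start at rest from $(1,1)$, and let $z=(a,b)$ be the curve of Lemma \ref{lem:aver}. It equals $(1,1)$ on $[0,t_0]$, and for $t>t_0$
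\[
\dot a=-\sum_{k\ge1}c_k\big[\eta_k^2(a-a_k)_++\eta_kP_k(a,b)\big],\qquad\dot b=-b+\sum_{k\ge1}c_kP_k(a,b).
\]
In particular, $a$ is nonincreasing, $a\le1$ and $b>0$. Fix $n\ge1$.

\smallskip
\emph{Lower bound for $b$.} When $a\le4a_n$, the terms of index $k<n$ vanish, so $|\dot a|\le2\eta_n^2$. Since $a(0)\ge4a_n$, we get $a\ge3a_n$ on $[0,\theta_n]$, where $\theta_n=a_n/(2\eta_n^2)$. For $t_0<t\le\theta_n$ it follows that
\[
\dot b\ge-b+c_n(\eta_na_n-b)\ge-2b+c_na_n\eta_n .
\]
As $b(t_0)=1$, we conclude that $b\ge c_na_n\eta_n/2$ on $[0,\theta_n]$.

\smallskip
\emph{Upper bound for $a$.} From $\dot a\le-c_n\eta_n^2(a-a_n)_+$ we get $(a(t)-a_n)_+\le e^{-c_n\eta_n^2(t-t_0)}$ for $t\ge t_0$. Hence
\[
\int_0^{+\infty}(a-a_n)_+\,dt\le\frac{t_0+1}{c_n\eta_n^2}.
\]

\emph{The average.} Set $T_n=\frac{p(t_0+1)}{c_na_n\eta_n^2}\ge\theta_n$. The density of $\mu_{T_n}$ is at most $p/T_n$. The two preceding bounds therefore give
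\[
\bar a(T_n)\le2a_n,\qquad\bar b(T_n)\ge\kappa_n\eta_n,\qquad\text{where }\ \kappa_n=\frac{c_na_n}{2}\Big(\frac{\theta_n}{T_n}\Big)^p\in\,]0,1[ .
\]
The ratio $\theta_n/T_n$, and hence $\kappa_n$, does not depend on the sequence $(\eta_k)$. Define $s_n$ by $\tau(s_n)=T_n$, and choose $\eta_n$ inductively so small that
\[
s_n\ge s_0+n,\qquad\omega(s_n)\le\frac{\kappa_n}{n},\qquad\text{and, if }n\ge2,\quad\eta_n\le\kappa_{n-1}\eta_{n-1}.
\]
Then all the functions $P_k$ vanish at $x(s_n)=\bar z(T_n)$. For $k\le n$ this holds because $\bar a(T_n)\le2a_k$ and $\bar b(T_n)>0$. For $k>n$ it holds because $\eta_k(\bar a(T_n)-2a_k)\le\eta_{n+1}\le\bar b(T_n)$. Consequently
\[
\|\nabla f(x(s_n))\|\ge\partial_bf(x(s_n))=\bar b(T_n)\ge\kappa_n\eta_n .
\]
Since $s_n\ge\sqrt{T_n}\ge1/\eta_n$, we obtain $s_n\|\nabla f(x(s_n))\|/\omega(s_n)\ge n$.
\end{proof}

\end{document}
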